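\documentclass[11pt]{llncs}
\usepackage[authoryear]{natbib}
\usepackage{amsfonts, amsmath}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}

\begin{document}
\title{A Short Proof of the Optimal Strategy for Repeated Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the problem of an expert who repeatedly advises a market about a future quantity. The market's signal approaches the outcome along a Gaussian random walk, the expert follows a less noisy walk, and his predictions are paid by the logarithmic scoring rule. \citet{BAM17} proved that he does best by predicting truthfully at every allowed period.

We give a short proof of their theorem. By Bayes' rule, the expert's reward equals the logarithmic score of the market's forecasts of its own next observations, plus a term he cannot influence. Truthful predictions make all these forecasts correct, so Gibbs' inequality finishes the proof. Lying and keeping silent are handled together, with no induction and no evaluation of expected rewards.
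\end{abstract}

\section{Introduction}

An analyst who is paid for improving a public estimate, and who may speak many times, has to consider what today's statement does to tomorrow's pay. \citet{BAM17} studied this question for a market whose signal is a Gaussian random walk ending at the outcome. Their main theorem says that, if the periods in which the expert may speak are fixed in advance, he should use all of them and tell the truth each time. This paper gives a simpler proof.

\subsection{The Expert's Temptations}

The expert can deviate in two ways. He can lie, in order to be paid later for correcting the market, or he can stay silent, in order to use his information when it is worth more. Properness of the scoring rule excludes neither, since it concerns one prediction at a time.

The original proof treats the two deviations separately, using six propositions and eight lemmas. It derives the market's posterior between predictions, the cost of a lie, and the expected reward of a future prediction. It then compares speaking with waiting, by an induction with two cases. The harder case needs the conditional moments of an auxiliary martingale and an identity between two rational functions.

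\subsection{Summary of Results}

We prove the theorem for every set of allowed periods, after every history, and against all adaptive strategies (Theorem \ref{main}). The idea is to look at what the market believes about its \emph{next signals}, instead of what it believes about the outcome. Any move by the expert, silence included, leaves the market with some forecast of those signals. We show that the expert is in effect paid the logarithmic score of this forecast. His expected loss from a deviation is therefore a Kullback-Leibler divergence.

\begin{example}
In the notation of Section \ref{model}, take a flat prior and let the expert speak at periods $2$ and $1$. The market's signal at period $1$ is
\[
X_1 = \tfrac12 (X_2 + X_0) + \tfrac12 (Z_1 - Z_2),
\]
and the last term is independent of the outcome $X_0$ and of all that is known at period $2$. If the expert reports $r$ at period $2$, the market's forecast of $X_1$ is $N\bigl(\frac12(X_2 + r), 1 - \frac q2\bigr)$. If he passes, it is $N(X_2, 1)$. Only the truthful report $r = Y_2$ produces the forecast that the expert knows to be correct.
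\end{example}

The proof consists of Propositions \ref{at} and \ref{between} and one regrouping of a sum. A few more lines show that the optimal strategy is unique and recover the formula of \citet{BAM17} for its average reward.

\subsection{Related Literature}

Market scoring rules are due to \citet{Hanson03}. The model comes from \citet{ABM16}, where the expert speaks once. Theorems \ref{main} and \ref{average} below are Theorems 1 and 2 of \citet{BAM17}, except for the exact loss formula \eqref{loss}. Our Proposition \ref{at} is their Proposition 1, which we reprove using their device of subtracting the expert's signal. None of their results is assumed.

The closest ideas come from the study of the ``Alice-Bob-Alice'' game, in which each trader holds one fixed signal. \citet{Chen10} showed that truthful play is an equilibrium under the logarithmic rule when the signals are independent given the outcome. We take from them the idea that conditional independence is the property to look for. \citet{CW16} placed this result in a general theory of informational substitutes. That Alice maximizes her reward by minimizing Bob's is stated explicitly by \citet[Theorem 1]{Ban18}, who also reduces longer games to the three-move game. Our regrouping of the reward is the same bookkeeping, with the public signals in Bob's role.

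For jointly normal signals, \citet{Ban17} studies lies, though not timing, by the same kind of calculation as \citet{BAM17}. The later classification in \citet{Ban18} shows that normality alone does not guarantee truthfulness. We know of no earlier proof of the full theorem other than the original one.

Our tools are classical. They are the decomposition of a Gaussian walk into a line and a bridge, Bayes' rule solved for the predictive density \citep[as in][]{Besag89}, and the scoring of successive forecasts of observations \citep{Dawid84}. Our contribution is to notice that the bridge supplies the conditional independence, although the two walks are correlated given the outcome, and that a single identity then covers every deviation.

\subsection{Paper Organization}

Section \ref{model} states the model and Section \ref{prelim} collects preliminaries. Section \ref{multiple} proves the theorem and its consequences. Section \ref{discussion} discusses what the proof depends on.

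\section{Model}
\label{model}

\subsection{Market and Expert Signals}

Periods count down from $T$ to $0$, when the outcome $X_0$ is revealed. The expert has a commonly known quality $q$. We take $0 < q < 1$ and treat the degenerate endpoints in Remark \ref{endpoints}. Let $A_i \sim N(0,q)$ and $B_i \sim N(0,1-q)$, for $1 \le i \le T$, be independent of each other and of $X_0$, and put $Z_i = A_i + B_i$. At period $t$ everyone sees $X_t$, and the expert also sees $Y_t$, where
\[
X_t = X_0 + \sum_{i=1}^t Z_i, \qquad Y_t = X_0 + \sum_{i=1}^t B_i .
\]
Thus the expert's information at $t$ is $H_t = (X_u, Y_u)_{t \le u \le T}$.

The prior density $\rho$ of $X_0$ is either $N(0,\sigma_0^2)$ or its flat limit $\rho \equiv 1$, in which \citet{BAM17} work. Our proof of Theorem \ref{main} covers both. With the flat prior, all probabilities are conditional on at least the first signal $X_T$, and so are proper.

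\subsection{Expert Strategy and Reward}

A nonempty set $K \subseteq \{1, \ldots, T\}$ of allowed periods is fixed. At each $t \in K$ the expert passes or announces a number $r_t$, as a measurable function of $H_t$. The prediction is \emph{truthful} if $r_t = Y_t$. Randomized strategies are mixtures of these and need no separate treatment.

As in \citet{BAM17}, the market takes predictions at face value and reads nothing into their timing. Its \emph{belief} is the posterior density of $X_0$, computed as if it had observed the public signals so far and $Y_u = r_u$ for each prediction so far. Let $f_{t-}$ and $f_{t+}$ be its beliefs at $t$, with $X_t$ known, before and after the expert's move. They are equal if he passes. The expert maximizes the expectation of his total reward
\[
\sum_{t \in K} \log \frac{f_{t+}(X_0)}{f_{t-}(X_0)} .
\]

\section{Preliminaries}
\label{prelim}

\subsection{Notation and Standard Facts}

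We write $\E_t$ for expectation given $H_t$, and $p_t$ for the density of $X_0$ given $H_t$, which is the expert's own belief. Given $X_0$, the signals have a nondegenerate normal distribution. All conditional densities below are therefore positive and continuous, and Bayes' rule holds at \emph{all} values of the signals, including falsely reported ones.

We use two standard facts. First, jointly normal vectors that are uncorrelated are independent. Second, probability densities $p$ and $f$ satisfy \emph{Gibbs' inequality}
\[
\KL(p \,\|\, f) := \int p \log \frac{p}{f} \;\ge\; \int (p - f) \;=\; 0,
\]
with equality only if $f = p$. This follows from $\log z \le z - 1$.

\subsection{Market Belief at a Prediction}

A prediction overrides everything the market has heard before.

\begin{proposition}
\label{at}
Given any set of signals from $H_t$ that includes $Y_t = y$, the density of $X_0$ at $x$ is proportional to
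\[
\rho(x) \exp\Bigl(-\frac{(y-x)^2}{2(1-q)t}\Bigr).
\]
Hence a truthful prediction at $t$ gives $f_{t+} = p_t$, whatever the expert did earlier.
\end{proposition}

\begin{proof}
Fix $X_0 = x$, so that $Y_t = x + B_1 + \cdots + B_t$. For $u \ge t$, the differences $X_u - Y_t$ and $Y_u - Y_t$ are sums of $A_i$'s and of $B_i$'s with $i > t$. They are independent of $Y_t$, and their joint distribution does not involve $x$. So the likelihood of the given signals is that of $Y_t$, times a factor free of $x$.
\qed
\end{proof}

\section{The Optimal Strategy}
\label{multiple}

\subsection{Market Belief between Predictions}

To someone who knows the outcome and the current public signal, the expert's signals say nothing more about the coming public signals.

\begin{proposition}
\label{between}
Given $X_0$ and $X_t$, the signals $(X_{t-1}, \ldots, X_1)$ are independent of $H_t$.
\end{proposition}

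\begin{proof}
Fix $X_0$. For $0 < s < t$ write
\begin{equation}
\label{bridge}
X_s = \frac{s}{t} X_t + \Bigl(1 - \frac{s}{t}\Bigr) X_0 + R_s,
\qquad R_s = \sum_{i=1}^s Z_i - \frac{s}{t} \sum_{i=1}^t Z_i .
\end{equation}
Each $R_s$ is a linear combination of $Z_1, \ldots, Z_t$ whose coefficients sum to zero. Each signal in $H_t$ has the same covariance with all of $Z_1, \ldots, Z_t$, namely $1$ for $X_u$ and $1-q$ for $Y_u$. So $(R_1, \ldots, R_{t-1})$ is uncorrelated with $H_t$, and hence independent of it. The claim follows from \eqref{bridge}.
\qed
\end{proof}

Let $m = \min K$ be the last allowed period. For any other $t \in K$, let $t' < t$ be the next allowed period, and call $D_t = (X_{t-1}, \ldots, X_{t'})$ the \emph{news} after $t$. Let $\ell_t(\cdot \mid x)$ be the density of $D_t$ given $X_t$ and $X_0 = x$. By Proposition \ref{between}, conditioning on further signals from $H_t$ does not change this density. Market and expert therefore use the same likelihood $\ell_t$, whatever has been reported. Their respective \emph{forecasts} of the news are the densities
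\[
\hat f_t(d) = \int f_{t+}(x)\, \ell_t(d \mid x)\, dx,
\qquad
\hat p_t(d) = \int p_t(x)\, \ell_t(d \mid x)\, dx ,
\]
and when the news arrives, Bayes' rule gives
\begin{equation}
\label{bayes}
f_{t'-}(x) = \frac{f_{t+}(x)\, \ell_t(D_t \mid x)}{\hat f_t(D_t)} .
\end{equation}
After the last allowed period we let the news be the outcome itself: $D_m = X_0$, $\hat f_m = f_{m+}$ and $\hat p_m = p_m$. Then for every $t \in K$, the forecast $\hat p_t$ is the true density of $D_t$ given $H_t$.

\subsection{Truth at Every Opportunity}

\begin{theorem}
\label{main}
For any fixed set $K$ of allowed periods, predicting truthfully at every allowed period maximizes the expert's expected reward.

More precisely, fix $\tau \in K$ and any history of signals and moves preceding the expert's move at $\tau$. Let $W^*$ be the reward this strategy collects from $\tau$ on, and let $W$ be the reward of any other continuation. Then
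\begin{equation}
\label{loss}
\E_\tau[W^*] - \E_\tau[W] = \sum_{t \in K,\; t \le \tau} \E_\tau\bigl[\KL(\hat p_t \,\|\, \hat f_t)\bigr] \;\ge\; 0,
\end{equation}
where the $\hat f_t$ are the market's forecasts under that continuation.
\end{theorem}

\begin{proof}
All sums run over allowed periods. Pair the belief left by each move with the belief found at the next one, and apply \eqref{bayes}:
\begin{align*}
W &= -\log f_{\tau-}(X_0) + \sum_{m < t \le \tau} \log \frac{f_{t+}(X_0)}{f_{t'-}(X_0)} + \log f_{m+}(X_0) \\
&= \sum_{t \le \tau} \log \hat f_t(D_t) - \Bigl[\log f_{\tau-}(X_0) + \sum_{m < t \le \tau} \log \ell_t(D_t \mid X_0)\Bigr].
\end{align*}
Neither the news nor the bracket depends on the expert's moves from $\tau$ on. If he always predicts truthfully, Proposition \ref{at} gives $f_{t+} = p_t$, so the market's forecasts are the $\hat p_t$. Subtracting,
\[
W^* - W = \sum_{t \le \tau} \log \frac{\hat p_t(D_t)}{\hat f_t(D_t)} .
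\]
Given $H_t$, both forecasts are determined and $D_t$ has density $\hat p_t$. So the term for $t$ has conditional expectation $\KL(\hat p_t \,\|\, \hat f_t)$, which is nonnegative by Gibbs' inequality. Taking $\E_\tau$ gives \eqref{loss}.\footnote{No integrability assumption on the strategy is needed. The negative part of the term for $t$ is at most $\hat f_t(D_t)/\hat p_t(D_t)$, which has mean $1$. Given the history, $W^*$ is a quadratic polynomial in normal variables. Thus $\E_\tau[W^*]$ is finite and $\E_\tau[W]$ exists in $[-\infty, \infty)$.}
\qed
\end{proof}

When the expert follows this strategy, the market's face-value beliefs are the true posteriors given what it has seen. The two are thus in equilibrium.

\begin{remark}
\label{endpoints}
If $q = 1$, the first truthful prediction puts all mass on the outcome and earns $+\infty$, which cannot be improved. If $q = 0$, then $Y_t = X_t$, and a false report contradicts the public signal. The formulas of \citet{BAM17} then have the market adopt the report as in Proposition \ref{at} and update by \eqref{bayes}. With this convention the proof applies unchanged.
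\end{remark}

\subsection{Uniqueness and Reward Expectation}

The main theorem is now proved. For two supplements we take the flat prior and compute the market's precision, that is, its inverse variance.

\begin{lemma}
\label{precision}
The market's belief at $t$ is normal. Its precision is $\frac1t$ if no prediction has been made, and $\frac1t + \frac{q}{(1-q)u}$ if the latest prediction was made at $u \ge t$.
\end{lemma}

\begin{proof}
The public walk has independent steps, so for any $u \ge t$ the likelihood of $(X_t, \ldots, X_u)$ is proportional, as a function of $x$, to $e^{-(X_t - x)^2/2t}$. Taking $u = T$ gives the first case. A prediction at $u$ sets the precision to $\frac{1}{(1-q)u}$, by Proposition \ref{at}. By Proposition \ref{between}, the later public signals multiply the belief by their likelihood given $X_u$, which is proportional to $e^{-(X_t - x)^2/2t} / e^{-(X_u - x)^2/2u}$. This adds $\frac1t - \frac1u$ to the precision.
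\qed
\end{proof}

\begin{corollary}
For $0 < q < 1$, every optimal strategy almost surely predicts truthfully at all allowed periods.
\end{corollary}

\begin{proof}
By \eqref{loss}, optimality forces $\hat f_t = \hat p_t$ almost surely for each $t \in K$. This implies $f_{t+} = p_t$: for $t = m$ by definition, and otherwise because, by \eqref{bridge}, the forecast mean and variance of $X_{t'}$ determine those of the belief. But a lie gives $f_{t+}$ the wrong mean, by Proposition \ref{at}, and a pass leaves its precision below $\frac{1}{(1-q)t}$, by Lemma \ref{precision}.
\qed
\end{proof}

\begin{theorem}
\label{average}
If $K = \{1, \ldots, T\}$, the optimal reward, averaged over all signals, is
\[
\Xi(T) = \frac12 \sum_{t=1}^T \log \frac{t}{t-q} = \frac12 \log \frac{\Gamma(1-q)\,\Gamma(T+1)}{\Gamma(T+1-q)} .
\]
As $T \to \infty$, we have $\Xi(T) = \frac12 \bigl(q \log T + \log \Gamma(1-q)\bigr) + o(1)$.
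\end{theorem}

\begin{proof}
Under the optimal strategy each market belief $f$ is a true posterior. If its precision is $\lambda$, the mean of $\log f(X_0)$ is therefore $\frac12 \log \frac{\lambda}{2\pi e}$. So a prediction earns, on average, half the logarithm of the factor by which it raises the precision. By Lemma \ref{precision} this factor is $\frac{1}{1-q}$ at $T$, and at $t < T$ it is
\[
\frac{1}{(1-q)t} \Big/ \Bigl(\frac1t + \frac{q}{(1-q)(t+1)}\Bigr) = \frac{t+1}{t+1-q} .
\]
This gives the sum. The rest follows from $\Gamma(z+1) = z\Gamma(z)$ and the standard limit $\Gamma(T+1)/\Gamma(T+1-q) \sim T^q$.
\qed
\end{proof}

\section{Discussion}
\label{discussion}

\subsection{Conclusions}

Lying and waiting fail for the same reason. The total improvement in the market's score is shared between the expert and the public news, and the more the news surprises the market, the larger its share. The expert minimizes the expected surprise by keeping the market fully and correctly informed.

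\subsection{Other Signal Models}

Apart from the existence of the densities and expectations involved, the proof of Theorem \ref{main} uses two properties of the signals:
\begin{enumerate}
\item A truthful prediction brings the market to the expert's belief, whatever he said before.
\item Given the outcome and the public signals so far, the coming public signals are independent of the expert's signals so far.
\end{enumerate}
The same argument applies to any model with these properties. This is a sufficient condition for the question, raised by \citet{BAM17}, of which models behave like theirs. In their model the first property comes from the independence of the steps, and normality is used to obtain the second.

\end{document}
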